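# PROTECTED REPLACEMENT AT EVERY INPUT: EXACT REVISION LIMITS AND UNANIMOUS VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying every replacement does not limit how often one prediction is revised. We determine the best possible limit for binary classification on countable domains. A learner starts from a given baseline, must compete with a class $\mathcal H$ at every sample size, and is charged for the largest number of label changes at any input. The answer depends on a new combinatorial parameter, the revision dimension. If it equals $k<\infty$, a unanimous-voting learner attains agnostic excess risk $\widetilde O(n^{-1/2})$, with a class-dependent constant, and never revises an input more than $k$ times. No learner with a distribution-free rate can guarantee $k-1$. If the revision dimension is infinite and the VC dimension is $d<\infty$, excess risk $\widetilde O(\sqrt{d/n})$ is attainable with at most $\log_2(2+\log_2 n)$ revisions per input. In that case every learner with rate $\widetilde O(n^{-1/2})$ needs $\log_2\log n-O(1)$. From the all-negative baseline, boxes and stumps need one revision, while halfplanes and depth-two trees follow the iterated-logarithm law. With high probability, every replacement made by our learners strictly lowers risk. The risk statements assume independent data or a known absolute-regularity envelope. The revision caps hold on every data sequence. We make no claim of computational efficiency.

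## 1 INTRODUCTION

A model can improve at every update while its decision about one person keeps changing. A paired audit compares two classifiers on average, so it does not rule out repeated changes on a small part of the population. That part may be large in a later period. Anonymous (2026) shows that certifying one replacement with disagreement $\omega$ and gain $\Delta$ costs $\Theta(\omega/\Delta^2)$ independent labels, and that an audit cannot establish improvement under an unrestricted future law. We ask how much disagreement an entire sequence of protected replacements must create when the future population is unrestricted.

The total disagreement is at most $K$ under every population exactly when no input changes label more than $K$ times. Retraining whenever the sample doubles gives $K=O(\log n)$ at a nearly minimax rate. We know of no better published bound for general VC classes. We find the optimal value for every class on a countable domain: exactly when it is bounded, and up to an additive constant otherwise.

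We begin with the obstruction. An input can be hidden in a crowd whose label must be changed, then in a much smaller crowd whose label must be changed back, and so on. The revision dimension is the greatest depth of this pattern that the class realizes with arbitrarily large crowds. Each level forces one revision, even with noiseless labels and an arbitrarily slow rate (Theorem 2).

We then show that this is the only obstruction to a bounded cap. A small committee of nearly optimal hypotheses can be chosen so that overturning the incumbent by unanimous vote uses up one level of the pattern. Under misspecification that vote may be inaccurate. In that event a lower voting threshold beats the whole class, and learning can stop. The resulting cap equals the revision dimension (Theorem 3).

When the pattern has unbounded depth, a different learner makes the relevant crowd lose mass quadratically at each revision. For every VC class it attains excess risk $\widetilde O(\sqrt{d/n})$ with at most $\log_2(2+\log_2 n)$ revisions per input (Theorem 4). The lower bound matches, including the leading constant. At nearly minimax rates, no class has an optimal cap that is unbounded yet grows more slowly.

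## 2 RELATED WORK

Prediction churn and negative flips measure how an update disturbs earlier decisions (Milani Fard et al., 2016; Yan et al., 2021). Paired certificates price one update by its disagreement (Anonymous, 2026; Balachandran, 2026). Monotone learning controls the risk of successive models (Viering et al., 2020; Mhammedi, 2021; Bousquet et al., 2022), and we use its standard validation gate. Pointwise replicability compares two independent runs at one sample size (Zhang, 2026). Our criterion counts every change along one run, at the worst input.

Counting mind changes is classical in computability and inductive inference (Putnam, 1965; Case & Smith, 1983). With noiseless labels, mistake-bounded learners make boundedly many updates (Littlestone, 1988), and the closure algorithm for an intersection-closed class only adds positive labels (Helmbold et al., 1990). Our characterization covers both kinds of class and permits arbitrary label noise. Stochastic bandits need only $O(\log\log n)$ action switches (Cesa-Bianchi et al., 2013), but that result concerns cumulative regret over finitely many actions. We require accuracy at every sample size.

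Several proof ingredients have precedents. Rejecting inputs on which a committee disagrees is central to learning under arbitrary covariate shift (Goldwasser et al., 2020; see also Kalai & Kanade, 2021). Combining nearly optimal hypotheses can beat the best member of a class (Hanneke et al., 2024). Our committee construction follows the duality-and-net method of the $(p,q)$ theorem (Alon & Kleitman, 1992; Matoušek, 2004). Our pruning step uses sleeping experts with product updates (Blum & Mansour, 2007; Cesa-Bianchi et al., 2007), together with the screen-then-round derandomization of Larsen et al. (2024).

## 3 REVISION LIMITS AND ALTERNATING TREES

Let $\mathcal X$ be countable, let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be nonempty, and fix $\delta\in(0,1/4]$. Until Section 5.2, examples are independent with a common law whose covariate marginal is $\pi$. Write
$$R(f)=\Pr\{f(X)\ne Y\},\qquad R_{\mathcal H}=\inf_{h\in\mathcal H}R(h).$$
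A learner starts from a given baseline $f_0$ and deploys $f_n:\mathcal X\to\{-1,1\}$ after $n$ examples. It may use internal randomness, and neither $f_0$ nor $f_n$ need belong to $\mathcal H$. Its revision count is
$$\kappa_n(x)=\sum_{t=1}^n\mathbf 1\{f_t(x)\ne f_{t-1}(x)\}.$$

The learner has **rate** $r$ if, under every law, with probability at least $1-\delta$,
$$R(f_n)\le R_{\mathcal H}+r(n)\qquad\text{for all }n\ge1. \tag{1}$$
It is **protected** if, on the same event, $f_n\ne f_{n-1}$ implies $R(f_n)<R(f_{n-1})$. It has **cap** $K(n)$ if $\kappa_n(x)\le K(n)$ for all $n$, all $x$, and every realization of the data and randomness. A rate is **near-minimax** if $r(n)=O(n^{-1/2}\log^a(2n))$ for some fixed $a$.

### 3.1 THE REVISION DIMENSION

For words $u,v$, let $|u\wedge v|$ be the length of their longest common prefix.

**Definition 1** (Alternating trees)**.** Let $f$ be a classifier, $V$ a class, and $B\subseteq\mathcal X$. An *$f$-tree in $(V,B)$* of depth $k\ge1$ and width $b\ge2$ consists of hypotheses $h_u\in V$ and points $x_v\in B$, indexed by $u,v\in[b]^{k-1}$, such that
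$$h_u(x_v)=(-1)^{|u\wedge v|+1}f(x_v)\qquad\text{for all }u,v. \tag{2}$$
The *revision dimension* $\operatorname{rev}(\mathcal H,f_0)$ is the supremum of the $k$ for which $(\mathcal H,\mathcal X)$ contains depth-$k$ $f_0$-trees of every width. It is zero if there is no such $k$.

A depth-one tree is a single hypothesis that contradicts $f$ at a single point. In a depth-two tree, each of $b$ hypotheses contradicts $f$ at all $b$ points except its own. A tree of depth $k+1$ contains one of depth $k$, given by $h_{u2}$ and $x_{v1}$. A class of infinite VC dimension realizes every finite pattern, so finite revision dimension implies finite VC dimension.

### 3.2 FORCED REVISIONS

Call a law *realizable* if $Y=h(X)$ for some $h\in\mathcal H$.

**Theorem 2** (Each level forces a revision)**.** *Let $r(n)\to0$. There are times $n_1<n_2<\cdots$, depending only on $r$, with the following property. Suppose $\operatorname{rev}(\mathcal H,f_0)\ge k\ge1$ and a learner has rate $r$ on all realizable laws. Then some realizable law and some input $x$ satisfy*
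$$\Pr\{\kappa_{n_k}(x)\ge k\}>1/2.$$
*If $r$ is near-minimax, then $\log n_k=O(2^k)$.*

Choose a random leaf and give its nested subtrees rapidly decreasing masses. At time $n_i$ the learner must label most of the $i$th subtree correctly, but has probably seen nothing from the next one. It therefore treats the chosen leaf like the others. Appendix A gives the coupling.

## 4 WHEN UNANIMOUS VOTING IS ENOUGH

The next result shows that the lower bound is exact whenever it is finite.

**Theorem 3** (Exact lifetime cap)**.** *Suppose $\operatorname{rev}(\mathcal H,f_0)=k<\infty$. There is a deterministic protected learner with constant cap $k$ and rate*
$$r(n)=C_{\mathcal H,f_0}\,\frac{\log^k(n/\delta)}{\sqrt n}.$$

Given the incumbent $f$ and heads $h_1,\dots,h_s$, let $g_t$ overturn $f(x)$ exactly when at least $t$ heads contradict it. At each input, the threshold votes are a rearrangement of the heads' predictions. Hence
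$$\sum_{t=1}^sR(g_t)=\sum_{t=1}^sR(h_t), \tag{3}$$
and the same holds for empirical risks. If the heads are nearly optimal, then either the unanimous vote $g_s$ is nearly optimal or some $g_t$ beats every member of $\mathcal H$.

The choice of heads supplies the cap. Suppose a region has no tree of depth $\ell+1$. Then the trees of depth $\ell$ that a revision could create cannot be mutually compatible in large numbers. A bounded committee can therefore veto at least one point in every such tree. Unanimity reduces the remaining depth by one at each revised input (Appendix B).

## 5 BOUNDING REVISIONS FOR EVERY VC CLASS

### 5.1 AN ITERATED-LOGARITHM CAP

**Theorem 4** (A cap independent of the dimension)**.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $f_0$ be arbitrary. There is a protected learner with*
$$r(n)=C\sqrt{\frac dn}\,\log^3\frac n\delta,\qquad K(n)=\log_2(2+\log_2n),$$
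*where $C$ is universal.*

The learner keeps separate accounts for inputs revised $0,1,2,\dots$ times. Consider a proposed change on a region of mass $M$. By giving up gain $\widetilde O(\sqrt{d/n})$, we prune it so that a competitor can profit from reverting its disagreements there only if they have mass of order at most $M^2$. After $i$ revisions the relevant mass is at most $2^{1-2^i}$. Once it falls below the target accuracy, that account can be left alone. Appendix C proves the pruning bound and handles misspecification through a competitor that improves over time.

**Corollary 5** (Three regimes)**.** *For a nonempty binary class on a countable domain and any baseline, exactly one of the following holds.*

1. *The revision dimension is $k<\infty$. The least lifetime cap is exactly $k$, whether one requires a near-minimax rate or merely some rate tending to zero.*
2. *The revision dimension is infinite and the VC dimension is finite. A near-minimax rate is attainable with cap $\log_2\log n+O(1)$. Every learner with a near-minimax rate has cap at least $\log_2\log n-O(1)$, where the constant depends on its rate.*
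3. *The VC dimension is infinite, and no learner has a rate tending to zero.*

The first two cases combine Theorems 2–4. The third is the usual VC lower bound (Blumer et al., 1989). Theorem 2 does not assume protection, so protection costs no revisions in the first case and at most an additive constant in the second.

### 5.2 DEPENDENT DATA AND LATER POPULATIONS

For any covariate law $\pi'$, a learner with cap $K$ satisfies
$$\sum_{t=1}^n\pi'\{f_t\ne f_{t-1}\}=\mathbb E_{\pi'}\kappa_n(X)\le K(n).$$
This needs no assumption on dependence, drift, or the relation of $\pi'$ to the data. Accuracy and protection do need a sampling assumption.

**Corollary 6** (Absolute regularity)**.** *Let the examples be stationary, with absolute-regularity coefficients $\beta(a)$. Retain deterministic times $t_1<t_2<\cdots$ with $\sum_i\beta(t_{i+1}-t_i)\le\delta$. On the retained examples, Theorems 3 and 4 hold with probability at least $1-2\delta$, with $n$ replaced by the retained count. If $\beta(a)\le Be^{-a/T}$ for known $B,T\ge1$, Theorem 4 gives excess stationary risk $\widetilde O(\sqrt{dT/n})$ with cap $\log_2(2+\log_2n)$.*

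This is the order obtained for uniform-bootstrap voting under Bayes containment by Anonymous (2026, Theorem 7), up to logarithms. Here the class may be misspecified. The proof is the standard coupling argument (Appendix D).

## 6 EXAMPLES

**Proposition 7** (Values of the revision dimension)**.** *Changing the baseline changes the revision dimension by at most one. A class of Littlestone dimension $L$ has revision dimension at most $2L+2$. For the baseline $f_0\equiv-1$:*

1. *Axis-parallel boxes in $\mathbb Q^m$ have revision dimension one, as do decision stumps.*
2. *Halfplanes in $\mathbb Q^2$ have infinite revision dimension, as do axis-parallel decision trees of depth two in $\mathbb Q^2$.*
3. *Every positive integer is the revision dimension of some class.*

Boxes can thus be learned under arbitrary label noise without ever withdrawing a positive prediction. For depth-two trees, no constant cap is compatible with any distribution-free rate. Stumps have infinite Littlestone dimension and halfplanes have VC dimension three, so finiteness of neither classical dimension locates the boundary. Appendix E gives the constructions.

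## 7 DISCUSSION AND CONCLUSION

A paired audit decides whether a replacement helps on average. The way candidates are built decides how often an individual prediction must change. At near-minimax rates the optimal count is either the revision dimension or $\log_2\log n$ up to an additive constant, and both values are attained with protected replacements.

These results are statistical. The constant in Theorem 3 can be very large, because it depends on the width at which deep trees disappear. We have not optimized the logarithms in either rate, and neither learner is shown to be efficient. Finally, a cap bounds disagreement on a later population but does not establish accuracy there.

## A FORCED REVISIONS: PROOF OF THEOREM 2

### A.1 THE SCHEDULE

Put $\eta_i=2^{-i}/16$ and $w_1=1/2$. Starting from $n_0=0$, let $n_i$ be the least integer exceeding $n_{i-1}$ with
$$r(n_i)\le\eta_iw_i/2,\qquad\text{and set}\qquad w_{i+1}=\eta_i/(2n_i).$$
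The weights at least halve at each step, so $\sum_{l>i}w_l\le\eta_i/n_i$.

Suppose $r$ is near-minimax and write $z_i=\log n_i$. The accuracy required at $n_{i+1}$ is a constant times $4^{-i}/n_i$. Therefore
$$z_{i+1}\le2z_i+O\big(i+\log(2+z_i)\big).$$
This first gives $z_i=O(3^i)$. Substituting back gives $z_{i+1}\le2z_i+O(i)$, and hence $z_i=O(2^i)$.

### A.2 A HIDDEN LEAF

Take an $f_0$-tree of depth $k$ and width $b\ge2n_k/\eta_k$. Increase $w_1$ so that $\sum_{l\le k}w_l=1$, which preserves the inequalities above. Draw a leaf $u$ uniformly. Let $S_l$ be the set of leaves sharing its first $l-1$ letters, so that $S_k=\{u\}$, and put $S_{k+1}=\varnothing$.

The realizable law $P_u$ draws a level $l$ with probability $w_l$, draws $v$ uniformly from $S_l$, and returns $(x_v,h_u(x_v))$. By (2), the label is $(-1)^lf_0(x_v)$ unless $v\in S_{l+1}$. That exception has probability at most $1/b$.

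Let $e_i$ be the fraction of $v\in S_i$ with $f_{n_i}(x_v)\ne(-1)^if_0(x_v)$. Then $R(f_{n_i})\ge w_i(e_i-1/b)$. On the event (1), it follows that $e_i\le\eta_i$ for all $i\le k$. Define
$$F_i=\{e_i\le\eta_i\ \text{ and }\ f_{n_i}(x_u)\ne(-1)^if_0(x_u)\}.$$

Compare $P_u$ with a modified law. At levels $l\le i$ it always returns the label $(-1)^lf_0(x_v)$, and at levels $l>i$ it returns a fixed dummy example. The two laws are within total variation $1/b+\eta_i/n_i$, so their samples of size $n_i$ are within $2\eta_i$.

The modified law depends on $u$ only through its first $i-1$ letters. Given those letters, a modified sample, and the learner's randomness, $u$ is uniform on $S_i$. Thus $F_i$ has probability at most $\eta_i$ in the modified experiment, and at most $3\eta_i$ in the true one.

With probability at least $1-\delta-3/16>1/2$, the event (1) holds and no $F_i$ occurs. Then $f_{n_i}(x_u)=(-1)^if_0(x_u)$ for $i=0,\dots,k$, which requires $k$ revisions. Averaging over $u$ gives a fixed leaf with the same probability bound. ∎

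## B UNANIMOUS COMMITTEES

### B.1 STANDARD FACTS

In Appendices B and C, replace $\mathcal H$ by its closure in the compact product space $\{-1,1\}^{\mathcal X}$. This preserves restrictions to finite sets, and hence both dimensions. Risk is continuous on this space by dominated convergence. Thus $R_{\mathcal H}$ is unchanged and is attained by some $h^*$. We use three standard results.

* **Counting.** A class of VC dimension at most $d$ has at most $(m+1)^d$ patterns on $m$ points. Its dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983).
* **Uniform convergence.** On $N$ independent examples, all empirical risks in such a class are within $C\sqrt{(d+\log(2/\alpha))/N}$ of their means, with probability at least $1-\alpha$ (Talagrand, 1994).
* **Nets.** Let a set family have growth function $\Pi$, and let $\varepsilon N\ge8$. The probability that $N$ independent draws miss some member of mass greater than $\varepsilon$ is at most $2\Pi(2N)2^{-\varepsilon N/2}$ (Haussler & Welzl, 1987; Blumer et al., 1989).

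### B.2 A COMMITTEE THAT REMOVES ONE LEVEL

All trees in the following lemma have the same width $b$.

**Lemma 8.** *Let $V$ be a nonempty closed class of VC dimension at most $d$, and let $\ell\ge1$. Suppose $(V,B)$ has no $f$-tree of depth $\ell+1$. There are $h_1,\dots,h_s\in V$, with $s\ge1$ depending only on $d,b,\ell$, such that $(V,D)$ has no $(-f)$-tree of depth $\ell$, where*
$$D=\{x\in B:\ h_i(x)\ne f(x)\text{ for all }i\}.$$

*Proof.* Let $\mathcal T$ be the family of $(-f)$-trees of depth $\ell$ in $(V,B)$. For $t\in\mathcal T$, put
$$V_t=\{h\in V:\ h(x)=f(x)\text{ at some point }x\text{ of }t\}.$$
It suffices to find a committee meeting every $V_t$, since no such tree can then lie in $D$.

Take any $t_1,\dots,t_b\in\mathcal T$, with repetitions allowed. We claim that for some $a\ne a'$, a hypothesis of $t_a$ belongs to $V_{t_{a'}}$. Otherwise, prefix all indices of $t_a$ by the letter $a$. Across different branches, every hypothesis equals $-f$ at every point. Within a branch, the extra common letter converts (2) for $-f$ into (2) for $f$. The result is an $f$-tree of depth $\ell+1$, a contradiction.

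Now draw the $b$ trees independently from any finitely supported distribution $\nu$ on $\mathcal T$. Each tree has $b^{\ell-1}$ hypotheses, so a union bound gives
$$1\le b^2\,b^{\ell-1}\max_{h\in V}\nu\{t:h\in V_t\}.$$
For a finite subfamily $\mathcal T_0$, only finitely many membership patterns occur. The minimax theorem therefore gives a finitely supported distribution on $V$ under which every $V_t$, $t\in\mathcal T_0$, has mass at least $b^{-\ell-1}$.

Each $V_t$ is a union of $b^{\ell-1}$ sets of the form $\{h:h(x)=y\}$. On $m$ hypotheses, these unions have at most
$$\big(2(m+1)^{2^{d+1}}\big)^{b^{\ell-1}}$$
patterns. This is polynomial in $m$. By the net bound, there is a committee of a size $s=s(d,b,\ell)$ meeting all $V_t$ with $t\in\mathcal T_0$.

For each $t$, the committees meeting $V_t$ form a closed subset of the compact space $V^s$. These subsets have the finite intersection property, so one committee works for all of $\mathcal T$. ∎

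### B.3 PROOF OF THEOREM 3

If $k=0$, then $\mathcal H=\{f_0\}$ and nothing is needed. Otherwise, let $d$ be the VC dimension and fix a width $b$ for which there is no $f_0$-tree of depth $k+1$. All trees below have this width. Let $s_0=\max_{\ell\le k}s(d,b,\ell)$.

The learner maintains an incumbent $f$ and a nonempty closed class $V$, initially $f_0$ and $\mathcal H$. Partition $\mathcal X$ into *pieces* according to the set of stages at which each input was revised. Until the learner halts, it maintains the following invariant:

> Every piece $B$ has some number $i\le k$ of revisions, and $(V,B)$ has no $f$-tree of depth $k+1-i$.

This holds initially. Before stage $j$, at most $\sum_{i<k}\binom{j-1}{i}\le j^{k-1}$ pieces have fewer than $k$ revisions. Stage $j$ uses two fresh batches of size $2^j$ and the parameters
$$s=s_0j^{k-1},\qquad \varepsilon=C\sqrt{(d+\log(sj/\delta))/2^j}.$$

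1. Keep in $V$ only those hypotheses whose first-batch error is within $2\varepsilon$ of the minimum over $V$. The class remains nonempty and closed.
2. Apply Lemma 8 with $\ell=k-i$ to each piece with $i<k$ revisions. Pool the committees and pad with members of $V$ to obtain $h_1,\dots,h_s$. Form the threshold votes $g_1,\dots,g_s$ of Section 4.
3. Let $\widehat R$ be second-batch error and $m=\min_{\mathcal H}\widehat R$. If $\widehat R(f)\le m+(8s+2)\varepsilon$, keep $f$. Otherwise, if some $t$ has $\widehat R(g_t)<m-2\varepsilon$, deploy that $g_t$ and halt permanently. In the remaining case, deploy $g_s$.

**The cap.** Shrinking $V$ or a piece preserves the invariant. On a piece with $k$ revisions, the invariant says that all of $V$ agrees with $f$. No threshold vote revises that piece, including a vote deployed at halting. On a piece with $i<k$ revisions, the inputs revised by $g_s$ lie in the set $D$ of Lemma 8. Their new label is $-f$, and they contain no $(-f)$-tree of depth $k-i$. This is the invariant for $i+1$ revisions. The argument is deterministic, so the cap is $k$ on every data sequence.

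**Accuracy and protection.** Take $C$ large. Except with conditional probability $\delta/(2j^2)$, both batches estimate all risks in $\mathcal H$ within $\varepsilon$, and the second also does so for $f,g_1,\dots,g_s$. Assume this at every stage, which has probability at least $1-\delta$.

Then $h^*$ is never removed from $V$, every head has risk at most $R_{\mathcal H}+4\varepsilon$, and $|m-R_{\mathcal H}|\le\varepsilon$. In particular, $\widehat R(h_t)\le m+6\varepsilon$. Consider the three decisions.

* If $f$ is kept, its excess risk is at most $(8s+4)\varepsilon$.
* If the learner halts, then $R(g_t)<m-\varepsilon\le R_{\mathcal H}<R(f)$. The replacement improves risk and satisfies (1) forever.
* Otherwise $\widehat R(g_t)\ge m-2\varepsilon$ for all $t$, and the empirical form of (3) gives
$$\widehat R(g_s)\le s(m+6\varepsilon)-(s-1)(m-2\varepsilon)\le m+8s\varepsilon<\widehat R(f)-2\varepsilon.$$
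Hence $R(g_s)<R(f)$, and its excess risk is at most $(8s+2)\varepsilon$.

At time $n$, the last completed stage has $n/8\le2^j\le n$. Thus $(8s+4)\varepsilon\le C_{\mathcal H,f_0}\log^k(n/\delta)/\sqrt n$. Enlarging the constant covers the times before the first stage ends. ∎

## C QUADRATIC SHRINKAGE

Given the incumbent $f$, let $U=-Yf(X)$ be the paired gain from overturning it. Write
$$\mu(x)=\mathbb E[U\mid X=x],\qquad G(A)=\sum_{x\in A}\pi(x)\mu(x),$$
with $\mu=0$ off the support. Overturning $f$ on $A$ lowers risk by exactly $G(A)$.

### C.1 PRUNING A PROPOSED CHANGE

**Lemma 9.** *Fix $f$, a set $D$, a finite set family $\mathcal A$, $\lambda\in(0,1]$, $L\ge1$, and $N\ge1$. Put*
$$\rho=\frac{\log(|\mathcal A|+1)+L^2}{N\lambda},\qquad c=2000.$$
*A randomized procedure using $2N$ independent examples returns $D'\subseteq D$ such that, for each fixed $A\in\mathcal A$, with probability at least $1-7Ne^{-L}$,*
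$$G(D\setminus D')\le2\lambda\pi(D)+c\rho, \tag{4}$$
$$\lambda\pi(D'\cap A)\le4G(D'\cap A)+c\rho. \tag{5}$$

*Proof.* The procedure screens inputs, assigns fractional decisions to the remaining ones, and rounds.

**Screening.** In the first $N$ examples, let $x$ occur $N_x$ times with mean gain $\widehat\mu(x)$. For observed $x$, put $w_x=\sqrt{2L/N_x}$. Conditional on the covariates, Hoeffding's inequality gives $|\widehat\mu(x)-\mu(x)|\le w_x$ for all observed $x$, except with probability $2Ne^{-L}$. Chernoff's inequality gives $N_x\ge N\pi(x)/2$ whenever $\pi(x)\ge8L/N$, except with probability $Ne^{-L}$. Assume both events.

Let $D_+$ contain the observed $x\in D$ with $\widehat\mu(x)-w_x\ge\lambda$. Let $D_-$ contain the other observed $x\in D$ with $\widehat\mu(x)+w_x\le2\lambda$. Let $D_0$ be the rest of $D$. Then $\mu\ge\lambda$ on $D_+$ and $\mu\le2\lambda$ on $D_-$.

An observed $x\in D_0$ has $\lambda<2w_x$ and $|\mu(x)|\le\lambda+2w_x$, so $|\mu(x)|+\lambda\le6w_x$. Use this when $\pi(x)\ge8L/N$, and use $|\mu|+\lambda\le2$ otherwise. In both cases,
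$$\pi(x)\big(|\mu(x)|+\lambda\big)^2\le144L/N\qquad(x\in D_0). \tag{6}$$

**Fractional decisions.** Start with weights $W_0=1$ and $W_A=1$ for each $A\in\mathcal A$. Before example $t$ of the second batch, define
$$p_t(x)=\frac{W_0}{W_0+\sum_{A\ni x}W_A}.$$
If $X_t\in D_0$, multiply every $W_A$ with $X_t\in A$ by
$$1+\tfrac{\lambda}{16}\,p_t(X_t)(\lambda-U_t),$$
and multiply $W_0$ by
$$1+\tfrac{\lambda}{16}\,(1-p_t(X_t))(U_t-\lambda).$$
Otherwise make no update. The weights stay positive, and the definition of $p_t$ makes their sum constant. Every final weight is therefore at most $|\mathcal A|+1$.

Fix one weight and write its final value as $\prod_t(1+y_t)$. Here $y_t=\pm\frac{\lambda}{16}a_t(\lambda-U_t)$ for some $a_t\in[0,1]$. In particular, $|y_t|\le1/8$ and $2y_t^2\le\frac{\lambda}{16}\cdot\frac{\lambda}{2}a_t$. The product
$$\prod_{t=1}^N\frac{(1+y_t)^{-1}}{\mathbb E_{t-1}(1+y_t)^{-1}}$$
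has mean one. Apply Markov's inequality and $(1+y)^{-1}\le1-y+2y^2$. Except with probability $e^{-L}$,
$$\sum_t\mathbb E_{t-1}[y_t-2y_t^2]\le L+\log(|\mathcal A|+1).$$
Use this for the fixed $W_A$ and for $W_0$. With $p=N^{-1}\sum_tp_t$, we obtain
$$\sum_{x\in D_0\cap A}\pi p\,\Big(\frac\lambda2-\mu\Big)\le16\rho,\qquad \sum_{x\in D_0}\pi(1-p)\Big(\mu-\frac{3\lambda}2\Big)\le16\rho. \tag{7}$$

**Rounding.** Let $D'$ consist of $D_+$ together with each $x\in D_0$ independently with probability $p(x)$.

Consider independent Bernoulli variables $I_x$ with means $q(x)$, and any function with $|\varphi|\le|\mu|+\lambda$. By (6), the sum $\sum_{D_0}(I_x-q)\pi\varphi$ has summands bounded by $144L/(N\lambda)$ and variance at most $(144L/N)\sum\pi q$. The sum converges absolutely, so Bernstein's inequality applies. Except with probability $e^{-L}$, it is at most
$$17L\sqrt{\frac{\sum\pi q}{N}}+\frac{96L^2}{N\lambda}\le\frac\lambda4\sum\pi q+400\rho.$$

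Take $q=1-p$ and $\varphi=\mu$. With (7), this gives $G(D_0\setminus D')\le\frac74\lambda\pi(D_0)+416\rho$. Adding $G(D_-)\le2\lambda\pi(D_-)$ proves (4).

Next take $q=p\mathbf 1_A$ and $\varphi=\lambda/4-\mu$. With (7), this gives
$$\sum_{x\in D'\cap D_0\cap A}\pi\Big(\frac\lambda4-\mu\Big)\le416\rho.$$
Points of $D_+$ add nonpositive terms, which proves (5). The total failure probability is at most $(3N+4)e^{-L}$. ∎

### C.2 PROOF OF THEOREM 4

Put $M_i=2^{1-2^i}$, so that $M_0=1$ and $M_{i+1}=M_i^2/2$. Stage $j$ uses five fresh batches of size $N=2^j$. Define
$$\Lambda=\log\big(2^{j^2}(2N+1)^d+1\big),\quad L=\log\frac{15j4^j}{\delta},\quad Q=\Lambda+L^2,\quad \tau=C_0j\sqrt{Q/N},$$
where $C_0=100$. Also put $\varepsilon_0=8Q/N$ and $\varepsilon=\sqrt{2Q/N}$. If $\tau>1$, the stage makes no change. Otherwise $\varepsilon_0,\varepsilon\le\tau/4$.

Let $S_i$ be the set of inputs revised exactly $i$ times before this stage. It is empty for $i\ge j$. Call $i<j$ *active* if $M_i\ge\tau$. Each stage revises at most one set per active level, and we call these sets *patches*.

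Let $\mathcal G$ consist of the following classifiers. Start from a member of $\mathcal H$, choose any subcollection of earlier patches, and overwrite each chosen patch, in chronological order, with the labels it installed. There are at most $j^2$ earlier patches, so $\Pi_{\mathcal G}(2N)+1\le e^\Lambda$.

**The stage.**

1. Form $\mathcal F\subseteq\mathcal G$ by keeping one representative of each pattern on the covariates of batch one.
2. For each active $i$, consider $\varnothing$ and the sets $S_i\cap\{h\ne f\}$ with $h\in\mathcal F$. Among those with empirical mass at most $2M_i$ on batch two, let $D_i$ maximize empirical gain.
3. Use batches three and four to prune each $D_i$ to $D_i'$ by Lemma 9, with $\lambda_i=\tau/M_i\le1$ and $\mathcal A=\{\{h=f\}:h\in\mathcal F\}$.
4. Overturn $f$ on $\bigcup_iD_i'$ if this union has empirical gain greater than $\varepsilon$ on batch five. The sets $D_i'$ then become patches. Otherwise keep $f$.

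**The cap.** An input can receive revision $i+1$ by time $n$ only at a stage with $M_i\ge\tau\ge n^{-1/2}$. This forces $2^{i+1}\le2+\log_2n$, on every data sequence.

**The competitor.** The analysis maintains a classifier $g$, determined by the past and the unknown law. Before stage $j$ it satisfies
$$g\in\mathcal G,\qquad R(g)\le R_{\mathcal H},\qquad \pi(S_i\cap\{g\ne f\})\le(1-1/j)M_i\quad(i\ge1). \tag{8}$$
Initially take $g=h^*$. At level zero, the disagreement mass is trivially at most $M_0$. A stage with no deployment preserves (8).

Suppose $\tau\le1$ and condition on the past. We require three events.

* The representative $g'\in\mathcal F$ of $g$ has $\pi\{g'\ne g\}\le\varepsilon_0$. By the net bound, this fails with probability at most $2e^{-L}$.
* All empirical masses and gains in steps 2 and 4 are within $\varepsilon$ of their means. By Hoeffding's inequality, this fails with probability at most $(4j+2)e^{-L}$.
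* Lemma 9 holds at every active level for $A=\{g'=f\}$. This fails with probability at most $7jNe^{-L}$.

The total is at most $15jNe^{-L}=\delta2^{-j}$. We show that these events give accuracy and protection and preserve (8). Summing over stages then gives failure probability at most $\delta$.

**Accuracy and protection.** The set $S_i\cap\{g'\ne f\}$ has empirical mass at most $M_i+\varepsilon_0+\varepsilon\le2M_i$, so it is feasible in step 2. Consequently,
$$\pi(D_i)\le3M_i,\qquad G(D_i)\ge G(S_i\cap\{g\ne f\})-\tau.$$
By (4), pruning loses at most $6\tau+cQM_i/(N\tau)\le7\tau$.

We have $R(f)-R(g)=\sum_iG(S_i\cap\{g\ne f\})$. The inactive levels contribute at most $\sum_{M_i<\tau}M_i\le2\tau$. The proposal in step 4 therefore has risk at most $R(g)+(8j+2)\tau$.

An accepted proposal has strictly positive gain, and a rejected one has gain at most $2\varepsilon$. Thus the stage is protected and ends with excess risk at most $11j\tau$. That bound is trivial when $\tau>1$.

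**Preserving the competitor.** Suppose the proposal is deployed. On $D_i'$, the new incumbent disagrees with $g$ exactly on
$$E_i=D_i'\cap\{g=f\}.$$
Replacing $g'$ by $g$ in (5) costs at most $5\varepsilon_0\le40Q/(N\lambda_i)$. Hence
$$\lambda_i\pi(E_i)\le4G(E_i)+\frac{(c+40)Q}{N\lambda_i}.$$

If $G(E_i)>0$, overwrite $g$ on $D_i'$ with the new labels. This lowers its risk by $G(E_i)$, keeps it in the next stage's class $\mathcal G$, and removes all its disagreement with the incumbent on $D_i'$.

If $G(E_i)\le0$, leave $g$ unchanged there. Then
$$\pi(E_i)\le\frac{(c+40)QM_i^2}{N\tau^2}=\frac{(c+40)M_i^2}{C_0^2j^2}\le\frac{M_{i+1}}{j(j+1)}.$$

The new level $i+1$ consists of $D_i'$ and an unrevised part of the old $S_{i+1}$. On the latter part, neither $f$ nor $g$ has changed. The disagreement mass at this level is therefore at most
$$\Big(1-\frac1j+\frac1{j(j+1)}\Big)M_{i+1}=\Big(1-\frac1{j+1}\Big)M_{i+1}.$$
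This proves (8) for the next stage.

**The rate.** At time $n$, the last completed stage has $n/20\le2^j\le n$. Since $Q=O(d\log^2(n/\delta))$,
$$11j\tau\le C\sqrt{d/n}\,\log^3(n/\delta).$$
Enlarging $C$ covers the times before the first stage ends. ∎

## D DEPENDENT OBSERVATIONS: PROOF OF COROLLARY 6

By the definition of absolute regularity, making $Z_{t_{i+1}}$ independent of the earlier retained examples changes their joint law by at most $\beta(t_{i+1}-t_i)$ in total variation (Yu, 1994). By induction, every finite prefix is within $\delta$ of an independent sample from the stationary law. Cylinder events generate the product $\sigma$-field, so the same holds for the infinite sequence. The accuracy and protection events thus lose at most $\delta$ in probability. The caps are deterministic and are unaffected.

For the exponential envelope, take $t_1=1$ and $t_{i+1}-t_i=\lceil T\log(2Bi^2/\delta)\rceil$. The coefficients sum to at most $\delta\sum_i1/(2i^2)\le\delta$. By time $n$, at least $n/\lceil T\log(2Bn^2/\delta)\rceil$ examples have been retained. Substitution in Theorem 4 gives the stated rate. ∎

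## E EXAMPLES: PROOF OF PROPOSITION 7

**Changing the baseline.** Take an $f_0$-tree of depth $k$ and width $2b$, and color leaf $v$ by $f_0(x_v)f_0'(x_v)$. Working upward, keep $b$ children of a common color at each node and give the node that color. This produces a monochromatic subtree of width $b$, which is an $f_0'$-tree or a $(-f_0')$-tree. In the second case, when $k\ge2$, any first-level branch is an $f_0'$-tree of depth $k-1$. Exchanging the baselines gives the reverse inequality.

**Littlestone classes.** In a width-two tree of depth $k+2$, the hypotheses with prefixes $21$ and $12$ give opposite labels to $x_{1\cdots1}$. Each group forms a tree of depth $k$ with its own points. By induction, depth $k$ forces Littlestone dimension at least $\lfloor(k-1)/2\rfloor$. Hence $k\le2L+2$.

From now on $f_0\equiv-1$, so (2) reads $h_u(x_v)=(-1)^{|u\wedge v|}$.

**Boxes and stumps.** Depth-one trees exist. In a depth-two tree, the box $h_u$ contains every point except $x_u$. Thus $x_u$ is the unique maximum or minimum in some coordinate, and $b\le2m$. Stumps are unbounded boxes, so the same argument applies.

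**Depth-two trees.** For $w\in[b]^k$, put
$$z(w)=\Big(\sum_iw_i(b+1)^{-i},\ \sum_i(-1)^{i-1}w_i(b+1)^{-i}\Big).$$
For distinct words, the first differing letter determines the sign of each coordinate difference. The product of the two signs is $(-1)^{|w\wedge w'|}$. For $u,v\in[b]^{k-1}$, take $x_v=z(v1)$ and
$$h_u(x)=\operatorname{sign}\big[(x_1-z_1(u2))(x_2-z_2(u2))\big].$$
On these points each $h_u$ is a depth-two decision tree, and (2) holds.

**Halfplanes.** Label a point positive when it lies above a nonvertical line. One point above one line is a depth-one tree. Suppose a depth-$k$ tree is given, with no point on any line. For each $a\in[b]$, copy it by the affine map
$$(t,y)\mapsto(a+\epsilon t,\ a^2+2a\epsilon t-\epsilon^2y).$$
This reverses every label within the copy. As $\epsilon\to0$, its points converge to $(a,a^2)$ and its lines converge to the tangent of $y=t^2$ at that point. For $a'\ne a$, the point $(a',a'^2)$ lies strictly above this tangent. For small rational $\epsilon>0$, all labels across copies are therefore positive, and the union is a tree of depth $k+1$.

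**Every finite value.** Let $\mathcal X=\mathbb N^{k-1}$. For a word $p$ of length at most $k-1$, put $h_p(x)=(-1)^{|p\wedge x|}$. The class $\{h_u:u\in\mathcal X\}$ has revision dimension at least $k$ by construction.

For a realizable target $h_u$, maintain a prefix $p$ of $u$, initially empty. If $h_p$ errs at an observed $x$, then $|u\wedge x|>|p|$, so we may append the next letter of $x$. Repeat until $h_p$ is consistent with the sample, and deploy it.

At most $k-1$ extensions occur, so the class has VC dimension at most $k-1$. Every $h_p$ lies in its closure. The net bound and a union bound over $n$ therefore give this learner a rate tending to zero on realizable laws. Each input is revised at most once in passing from $f_0$ to the empty prefix, and at most $k-1$ times afterward. Theorem 2 now excludes revision dimension $k+1$. ∎
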